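# High-Gain Twin Layers for Output Containment Against Link-by-Link DoS Attacks: An Exact Duty-Cycle Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The twin layer of Cui et al. uses a large coupling gain to converge faster than its leaders diverge. If a denial-of-service (DoS) attack jams all links together, any duty cycle below one can be offset in this way. This paper determines when that remains possible if each directed link is jammed on its own schedule. The weighted graph is fixed, every follower is reachable from a leader, and only attack durations are constrained. The answer depends on one number $\kappa$, computed from minimum-cost arborescences with the duty cycles as costs. As the gain $\mu$ grows, the worst-case convergence rate is $\Theta(\mu)$ if $\kappa<1$, $\Theta(1)$ if $\kappa=1$, and $\mathrm e^{-\Theta(\mu)}$ if $\kappa>1$. Consequently, the twin layer can be tuned for every observable linear leader if and only if $\kappa<1$. For a common duty cycle the threshold is exactly $1/n^*$, where $n^*$ is the size of the largest strongly connected group of followers. Above it, every sufficiently large gain fails for a given exponentially unstable leader. The threshold for arbitrarily fast convergence is also found when links share channels.

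## I. Introduction

Containment control of multiagent systems (MASs) steers a group of followers into the convex hull of several leaders. When the followers do not know the leader model, they can learn it through an adaptive distributed observer [2]. Cui et al. [1] placed such an observer on a protected twin layer (TL), which is exposed only to DoS attacks. Their leaders may be exponentially unstable, so they require the TL to converge faster than the leaders diverge. Against a duty cycle $p$, they obtain this speed from a gain proportional to $1/(1-p)$.

The protocol in [1] has a separate attacked weight for each link, but its analysis switches all these weights off together. This suggests a question: *can gain still make up for jammed time when the links are jammed at different moments?*

Independent link failures have been studied from several directions. Senejohnny et al. [4] treated self-triggered coordination under per-link DoS, and Cicolani et al. [5] proved consensus on rooted digraphs under weak per-link excitation. Neither setting requires a prescribed rate. Lu and Yang [6] and Wan et al. [7] derived sufficient conditions for linear MASs under multichannel DoS from decay rates assigned to the channels. Chen et al. [8] recently achieved leader-following consensus of controllable linear agents on jointly connected undirected networks, provided that the instability lies below a bound set by the switching graph. These sufficient conditions do not decide when a limit on the instability is unavoidable.

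Some related obstructions are known. Mitra et al. [9] gave a three-node example in which a switched consensus observer diverges, and they removed the problem in discrete time with freshness indices. Chitour and Sigalotti [10] showed, for single-input systems with one persistently excited channel, that arbitrary decay rates may or may not be attainable, depending on the excitation level. On a fixed digraph, strengthening selected edges can slow consensus [11], although a common gain there only rescales time.

To our knowledge, the threshold for a network with separate link budgets has not been determined. The contributions of this paper are as follows.

1. For every leader-rooted digraph and all duty cycles in $(0,1)$, we find the exact condition, $\kappa<1$, under which a common gain yields arbitrarily fast convergence. Upper and lower bounds of matching order are given below the threshold and at it.
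2. Above the threshold, the worst-case rate is exponentially small in the gain. A single periodic attack, chosen without knowledge of the gain or the weights, forces such a decline.
3. We deduce which leaders the TL can follow, apart from one boundary value of the growth rate. We also extend the threshold to shared channels, including simultaneous and bidirectional jamming.

**Notations:** $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf 1$ is the all-ones vector, $\otimes$ is the Kronecker product, and $x_+=\max\{x,0\}$. Vector and matrix inequalities are entrywise.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal F$ be a set of $N$ followers and $\mathcal L$ a set of $M$ leaders. An edge $e=(j,i)$ carries information from agent $j$ to follower $i\ne j$ and has weight $a_{ij}>0$. Let $\underline a$ be the least edge weight, and put $D=\max_i\sum_j a_{ij}$. For $X\subseteq\mathcal F$, let $\delta(X)$ be the set of edges entering $X$ from outside.

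A *component* is a strongly connected component of the graph induced on $\mathcal F$. An *arborescence* of a component $C$ consists of one edge ending at each node of $C$, chosen so that no directed cycle is formed. We always list its edges $e_1,\dots,e_{|C|}$ so that each starts outside $C$ or at the end of an earlier edge.

### B. Lemmas and Definitions

**Definition 1.** Given edge costs $p_e>0$, let
$$
\kappa_C=\min_{\mathcal T}\sum_{e\in\mathcal T}p_e,\qquad \kappa=\max_C\kappa_C, \tag{1}
$$
where $\mathcal T$ ranges over the arborescences of $C$.

Arborescences exist under Assumption 1 below, and $\kappa$ is computable in polynomial time [12]. The next lemma is the optimum arborescence theorem, with all nodes outside $C$ merged into a root.

**Lemma 1** (Edmonds [12], Fulkerson [13]). The number $\kappa_C$ is the maximum of $\sum_X\lambda_X$ over all $\lambda_X\ge0$, indexed by nonempty sets $X\subseteq C$, such that
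$$
\sum_{X:\,e\in\delta(X)}\lambda_X\le p_e\quad\text{for every edge }e. \tag{2}
$$

## III. System Setup and Problem Statement

### A. MAS Group Model

The leaders satisfy $\dot x_k=Sx_k$ and $y_k=Rx_k$ for $k\in\mathcal L$. Write $\Upsilon=[S;R]$, and let $\hat\Upsilon_i=[\hat S_i;\hat R_i]$ be its estimate at follower $i$. The TL of [1] is
$$
\begin{aligned}
\dot{\hat\Upsilon}_i&=\mu_1\sum_j d_{ij}(t)(\hat\Upsilon_j-\hat\Upsilon_i),\\
\dot\zeta_i&=\hat S_i\zeta_i+\mu_2G\sum_j d_{ij}(t)(\zeta_j-\zeta_i).
\end{aligned} \tag{3}
$$
Here $\hat\Upsilon_k=\Upsilon$ and $\zeta_k=x_k$ for leaders, $\mu_1,\mu_2>0$, and $G$ is a constant matrix. The attacked weights $d_{ij}$ are defined below.

Each physical follower in [1] tracks its own twin locally. We study the reference $\hat R_i\zeta_i$ that the twin supplies, and leave the physical layer aside.

**Assumption 1.** Every follower is reachable from a leader.

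**Assumption 2.** The pair $(S,R)$ is observable, and the largest real part $\alpha$ of an eigenvalue of $S$ is nonnegative.

### B. Attack Descriptions

Each edge $e=(j,i)$ has a measurable signal $\theta_e(t)\in\{0,1\}$, equal to one when $e$ is jammed. Thus $d_{ij}=a_{ij}(1-\theta_e)$. We impose the duration constraint of [3], also used in [1], on each edge separately.

**Definition 2.** Fix $T_0>0$ and duty cycles $p_e\in(0,1)$. An attack is *admissible* if, for every edge $e$ and all $t\ge s\ge0$,
$$
\int_s^t\theta_e\le T_0+p_e(t-s). \tag{4}
$$

These duty cycles are the costs in (1). Their extremes are denoted by $\underline p$ and $\bar p$.

We will use a simple test. A periodic attack is admissible if its period is at least $T_0$ and it jams each edge $e$ for at most $p_eT_0$ per period. Indeed, an interval of length $\ell$ then contains jammed time at most $(\ell/T_0+1)p_eT_0$.

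### C. Problem Statement

Define the containment error
$$
\varepsilon_i(t)=\operatorname{dist}\big(\hat R_i\zeta_i,\ \operatorname{conv}\{y_k:k\in\mathcal L\}\big).
$$
The gains $(\mu_1,\mu_2,G)$ are called *resilient* if every $\varepsilon_i$ is bounded for each admissible attack and each initial condition.

**Problem GCLA** (Gain Compensation of Link-by-link Attacks): Determine the graphs and duty cycles for which resilient gains exist for every leader model satisfying Assumption 2.

## IV. Main Results

We first reduce the problem to a scalar convergence rate. We then estimate that rate on both sides of the threshold, apply the estimates to the TL, and finally consider shared channels. Assumption 1 holds throughout.

### A. The Guaranteed Convergence Rate

With $\mu=\mu_1$, each entry of $\hat\Upsilon_i-\Upsilon$ satisfies
$$
\dot z_i=\mu\sum_jd_{ij}(t)(z_j-z_i),\qquad z_k=0\quad(k\in\mathcal L). \tag{5}
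$$
Write this system as $\dot z=-\mu H(t)z$, with transition matrix $\Phi(t,s)$.

**Definition 3.** The *guaranteed rate* $\gamma(\mu)$ is the supremum of all $r\ge0$ for which some constant $K$ satisfies $\|\Phi(t,s)\|\le K\mathrm e^{-r(t-s)}$ for all admissible attacks and all $t\ge s\ge0$.

Define $\Phi_C$ and $\gamma_C$ in the same way for (5) restricted to a component $C$, with $z_j=0$ outside $C$. Let $H_C$ be the corresponding block of $H$ in the absence of attacks. Three elementary facts will be used.

- **(F1)** $\Phi_C\ge0$ and $\|\Phi_C\|\le1$, and likewise for $\Phi$. Nonnegative solutions satisfy $\dot z_i\ge-\mu Dz_i$. Hence $0\le\gamma(\mu)\le D\mu$.
- **(F2)** While all of $\delta(X)$ is jammed, $\min_{i\in X}z_i$ does not decrease.
- **(F3)** By strong connectivity, $\mathrm e^{-tH_C}$ is entrywise positive for $t>0$. Let $\beta_C\in(0,1)$ be the least entry of $\mathrm e^{-H_C}$. For nonnegative solutions, an attack-free interval of length $1/\mu$ turns $\max_Cz_i\ge v$ into $\min_Cz_i\ge\beta_Cv$.

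**Lemma 2.** We have $\gamma=\min_C\gamma_C$. Moreover, if $r>\gamma(\mu)$, there exist a periodic admissible attack, a follower $i$ and $c>0$ such that the solution of (5) with $z(0)=\mathbf 1$ satisfies $z_i(t)\ge c\,\mathrm e^{-rt}$ for all $t\ge0$.

**Proof.** Order the components so that $H(t)$ is block triangular. The diagonal blocks of $\Phi$ are the $\Phi_C$, so $\gamma\le\min_C\gamma_C$. The off-diagonal blocks of $H$ are uniformly bounded. Variation of constants therefore passes a common exponential bound from the $\Phi_C$ to $\Phi$, at the cost of a polynomial factor. This proves equality.

Now choose $C$ with $\gamma_C<r$. Put $\ell_0=T_0/\underline p$, and let $\beta>0$ be the least entry of $\mathrm e^{-\mu\ell_0H_C}$. By Definition 3, some piece of an admissible attack satisfies
$$
\|\Phi_C(s+\ell,s)\|\ge\beta^{-1}\mathrm e^{-r\ell}.
$$
Alternate this piece with attack-free pauses of length $\ell_0$. An interval meeting $k$ pieces contains $k-1$ complete pauses. Since $p_e\ell_0\ge T_0$, the resulting attack satisfies (4).

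Each period multiplies $\min_Cz_i$ by at least $\mathrm e^{-r\ell}\ge\mathrm e^{-r(\ell+\ell_0)}$, because the inputs from other components are nonnegative. Fact (F1) covers the times within a period. ∎

The next lemma is a form of the standard propagation estimate along paths; compare [5].

**Lemma 3.** Let $e_1,\dots,e_n$ be an arborescence of $C$, and let $t_0\le\dots\le t_n$. Suppose that each $e_k$ is unjammed for total time at least $\ell_k$ in $[t_{k-1},t_k]$. Then
$$
\|\Phi_C(t_n,t_0)\|\le1-\mathrm e^{-\mu D(t_n-t_0)}\prod_{k=1}^n\min\{1,\mu\underline a\ell_k\}. \tag{6}
$$

**Proof.** Extend $z=\Phi_C(t,t_0)\mathbf 1$ by zero outside $C$, and put $v_i=\mathrm e^{\mu D(t-t_0)}(1-z_i)\ge0$. Outside $C$ we have $v_j\ge1$. Inside $C$,
$$
\dot v_i=\mu\Big(D-\sum_jd_{ij}\Big)v_i+\mu\sum_jd_{ij}v_j\ge0.
$$
If $e_k=(j,i)$, it follows that $v_i(t_k)\ge\mu\underline a\ell_k\,v_j(t_{k-1})$. By induction, $v_i(t_k)$ is at least the product of the first $k$ factors in (6). Monotonicity then bounds every $v_i(t_n)$ below by the full product. Since $\|\Phi_C(t_n,t_0)\|=\max_Cz_i(t_n)$, the claim follows. ∎

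### B. Rates Below and at the Threshold

**Theorem 1.** There are constants $c_1,c_2>0$, depending only on the weighted graph, such that for all $\mu>0$,
$$
\gamma(\mu)\le c_2\Big[(1-\kappa)_+\,\mu+\frac{\mu}{1+\mu T_0}\Big], \tag{7}
$$
and, if $\kappa\le1$,
$$
\gamma(\mu)\ge c_1\Big[(1-\kappa)\mu+\frac{(1-\bar p)\mu}{1+\mu T_0}\Big]. \tag{8}
$$
In particular, as $\mu\to\infty$, $\gamma(\mu)=\Theta(\mu)$ for $\kappa<1$ and $\gamma(\mu)=\Theta(1)$ for $\kappa=1$.

**Proof.** *Step 1: sliding windows.* Suppose $\kappa\le1$. Fix a component $C$ and an arborescence $e_1,\dots,e_n$ of cost $\kappa_C$. In Steps 1 and 2, measure time in units of $1/(\mu D)$, so that $T_0$ becomes $T_1=\mu DT_0$. Define
$$
J_k(s)=\int_{s+k-1}^{s+k}\theta_{e_k},\qquad g(s)=\prod_{k=1}^n\big(1-J_k(s)\big).
$$
Each $J_k$ takes values in $[0,1]$ and is 1-Lipschitz. By (4) and Fubini's theorem,
$$
\int_s^{s+\ell}J_k\le T_1+p_{e_k}\ell. \tag{9}
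$$

Lemma 3 gives $\|\Phi_C(s+n,s)\|\le\mathrm e^{-\eta g(s)}$, where $\eta=\mathrm e^{-n}(\underline a/D)^n$. Apply this to all windows $[s+u+jn,\ s+u+(j+1)n]$, $j\ge0$, contained in $[s,s+\ell]$, and use (F1) on the remainder. Averaging over the offset $u\in[0,n)$ yields
$$
-\ln\|\Phi_C(s+\ell,s)\|\ge\frac\eta n\Big(\int_s^{s+\ell}g-n\Big). \tag{10}
$$

*Step 2: a lower bound on the mean of $g$.* The inequality $g\ge1-\sum_kJ_k$ already gives the first term of (8). To reach the critical case, put
$$
h=2g-\Big(1-\sum_kJ_k\Big).
$$
Then $h\ge g\ge0$ and $h\ge1-\sum_kJ_k$. We claim that, for every $k$,
$$
h\ge\min\{J_k,1-J_k\}. \tag{11}
$$
Let $\sigma=\sum_{j\ne k}J_j$. If $\sigma\ge1$, then $h\ge J_k$. If $\sigma\le1$, then $g\ge(1-J_k)(1-\sigma)$, which gives $h\ge(1-\sigma)(1-J_k)+\sigma J_k$. This proves (11).

Let $I$ be an interval of length $W=(1+T_1)/(1-\bar p)\ge1$. By continuity, at least one of the following cases occurs.

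1. Some $J_k$ equals $1/2$ at a point of $I$. The Lipschitz bound and (11) give $\int_Ih\ge1/8$.
2. Some $J_k$ exceeds $1/2$ throughout $I$. Then (9) and (11) give $\int_Ih\ge(1-\bar p)W-T_1=1$.
3. Every $J_k$ is below $1/2$ throughout $I$. Adding the $n$ inequalities $h\ge J_k$ to $h\ge1-\sum_kJ_k$ gives $h\ge1/(n+1)$ on $I$.

In every case, $\int_Ih\ge1/(8n)$. Combining this with (9), we obtain
$$
2\int_s^{s+\ell}g\ge(1-\kappa_C)\ell-nT_1+\frac1{8n}\Big(\frac\ell W-1\Big).
$$
Substitute into (10) and return to the original time unit:
$$
\gamma_C(\mu)\ge\frac{\eta\mu D}{2n}\Big[1-\kappa_C+\frac{1-\bar p}{8n(1+\mu DT_0)}\Big].
$$
Since $\kappa_C\le\kappa$, Lemma 2 gives (8).

*Step 3: an attack.* Let $\kappa$ be arbitrary, and choose $C$ with $\kappa_C=\kappa$. Lemma 1 provides sets $X_1,\dots,X_m\subseteq C$, with $m<2^N$, and weights $\lambda_k>0$ that satisfy (2) and sum to $\kappa$.

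For $k=1,\dots,m$ in turn, jam $\delta(X_k)$ for time $\lambda_kT_0/\max\{1,\kappa\}$ and then pause for time $1/\mu$. Finish with a pause of length $(1-\kappa)_+T_0$, and repeat. The period is $T_0+m/\mu$. By (2), each edge $e$ is jammed for at most $p_eT_0$ per period, so the attack is admissible.

By (F1)–(F3), one period multiplies $\min_Cz_i$ by at least $\beta_C^m\mathrm e^{-\mu D(1-\kappa)_+T_0}$ along nonnegative solutions. Hence
$$
\gamma(\mu)\le D(1-\kappa)_+\mu+\frac{m\ln(1/\beta_C)}{T_0}.
$$
Together with $\gamma(\mu)\le D\mu$ and $\min\{\mu,1/T_0\}\le2\mu/(1+\mu T_0)$, this proves (7). ∎

**Remark 1.** The factor $1-\kappa$ takes the place of the factor $1-p$ in [1]. If all duty cycles equal $p$, every arborescence of $C$ costs $|C|p$, so
$$
\kappa=n^*p,\qquad n^*=\max_C|C|.
$$
The threshold $1/n^*$ does not depend on the weights or on how many followers hear a leader directly. Adding links can never raise it.

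### C. Collapse of the Rate Above the Threshold

When $\kappa>1$, the attacker has budget left over. It can spend this surplus on copying an error between followers while they are cut off from the leaders. A larger gain makes each copy more accurate.

**Theorem 2.** Suppose $\kappa>1$, and let $L=2T_0/(1-\bar p)$. There exist an integer $\nu\ge1$ and a time $\tau>0$ such that, for all $\mu>0$,
$$
\frac{\min\{1,\mu\underline aT_0\}^N}{NL}\,\mathrm e^{-\mu DNL}\le\gamma(\mu)\le\frac{\nu}{T_0\,(\mathrm e^{\mu\underline a\tau}-1)}. \tag{12}
$$
Thus $\gamma(\mu)=\mathrm e^{-\Theta(\mu)}$ as $\mu\to\infty$. The upper bound is enforced by one periodic, piecewise constant attack. This attack, $\nu$ and $\tau$ are independent of $\mu$ and of the weights.

**Proof.** By (4), each edge is unjammed for time at least $T_0$ in every interval of length $L$. Apply Lemma 3 with $t_k-t_{k-1}=L$, and iterate. Lemma 2 then gives the lower bound.

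For the upper bound, take $C$, $X_k$ and $\lambda_k$ as in Step 3, and put $n=|C|$. Since $1<\kappa<n$, we have $n\ge2$. Set
$$
\nu=m(n-1),\qquad \tau=\frac{\underline p\,(1-1/\kappa)\,T_0}{\nu}.
$$
For each $k$, choose a node $i_k\in X_k$ and a spanning tree of $C$ directed away from $i_k$. Such a tree exists by strong connectivity. One period consists of the following two phases for $k=1,\dots,m$.

- *Hold.* Jam $\delta(X_k)$ for time $\lambda_kT_0/\kappa$.
- *Copy.* Run through the $n-1$ tree edges, parents before children. Leave each open for time $\tau$ while jamming all other edges.

The period is $T_0+\nu\tau$. Edge $e$ is jammed for at most $p_eT_0/\kappa+\nu\tau\le p_eT_0$ per period, so the attack is admissible.

Start from $z(0)=\mathbf 1$, and suppose that $\min_Cz_i\ge v$ when the $k$th hold phase begins. By (F2), $z_{i_k}\ge v$ when it ends. While only the edge $(j,i)$ is open, all nodes except $i$ are frozen, and $z_i$ is replaced by
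$$
\mathrm e^{-\mu a_{ij}\tau}z_i+(1-\mathrm e^{-\mu a_{ij}\tau})z_j\ \ge\ (1-\mathrm e^{-\mu\underline a\tau})z_j. \tag{13}
$$
After the copy phase, therefore, $\min_Cz_i\ge(1-\mathrm e^{-\mu\underline a\tau})^{n-1}v$.

A full period multiplies this minimum by at least $(1-\mathrm e^{-\mu\underline a\tau})^\nu$ and lasts at least $T_0$. The inequality $-\ln(1-x)\le x/(1-x)$ now gives the upper bound. ∎

**Remark 2.** A growing gain can destroy convergence altogether. Replace each $\mu a_{ij}$ by a positive continuous function $w_{ij}(t)$ with $w_{ij}(t)/\ln t\to\infty$. Let $\underline w_k$ be the least of these weights during the $k$th period of the same attack. The argument for (13) shows that, at the ends of periods,
$$
\min_Cz_i\ge\prod_{k\ge1}(1-\mathrm e^{-\tau\underline w_k})^\nu>0.
$$
This mechanism is related to Moreau's nonconvergence example [14], which uses communication gaps of unbounded length. Here the schedule is periodic and meets every prescribed link budget.

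### D. Consequences for Output Containment

**Theorem 3.** Let Assumptions 1 and 2 hold.

1. If $G=I$ and $\gamma(\mu_1),\gamma(\mu_2)>\alpha$, then every $\varepsilon_i$ tends to zero exponentially, for all admissible attacks and initial conditions.
2. If $\gamma(\mu_1)<\alpha$, then no choice of $\mu_2$ and $G$ is resilient. Divergence occurs from arbitrarily small initial estimation errors.
3. Resilient gains exist for every leader model satisfying Assumption 2 if and only if $\kappa<1$. For $\kappa\ge1$, the number $\Gamma=\sup_\mu\gamma(\mu)$ lies in $(0,c_2/T_0]$. Resilient gains then exist if $\alpha<\Gamma$ and do not exist if $\alpha>\Gamma$.

**Proof.** 1) Choose $\alpha<\alpha'<r<\min\{\gamma(\mu_1),\gamma(\mu_2)\}$. The errors $\tilde S_i=\hat S_i-S$ and $\tilde R_i=\hat R_i-R$ are $O(\mathrm e^{-rt})$. For $i\in\mathcal F$ and $k\in\mathcal L$, let
$$
\dot\pi_{ik}=\mu_2\sum_jd_{ij}(\pi_{jk}-\pi_{ik}),\qquad\pi_{ik}(0)=1/M,
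$$
where $\pi_{kk}=1$ and $\pi_{jk}=0$ for the other leaders $j$. Then $\pi_{ik}\ge0$ and $\sum_k\pi_{ik}=1$. Thus $\zeta_i^*=\sum_k\pi_{ik}x_k$ is $O(\mathrm e^{\alpha't})$, and $R\zeta_i^*$ lies in the convex hull of the leader outputs.

The stacked difference $\tilde\zeta=\zeta-\zeta^*$ satisfies
$$
\dot{\tilde\zeta}=\big(I\otimes S-\mu_2H(t)\otimes I\big)\tilde\zeta+\operatorname{blkdiag}(\tilde S_i)(\tilde\zeta+\zeta^*).
$$
The first term generates $\Phi(t,s)\otimes\mathrm e^{S(t-s)}$, with $\Phi$ taken at gain $\mu_2$. Its norm is $O(\mathrm e^{-(r-\alpha')(t-s)})$. For $u(t)=\mathrm e^{(r-\alpha')t}\|\tilde\zeta(t)\|$, variation of constants gives
$$
u(t)\le K(1+t)+K\int_0^t\mathrm e^{-rs}u(s)\,\mathrm ds
$$
with some constant $K$. Gronwall's inequality yields $u(t)=O(1+t)$. Therefore
$$
\varepsilon_i\le\|\hat R_i\tilde\zeta_i+\tilde R_i\zeta_i^*\|=O\big((1+t)\mathrm e^{-(r-\alpha')t}\big).
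$$

2) Choose $r\in(\gamma(\mu_1),\alpha)$, and take the attack and the solution $z$ from Lemma 2. Let $v$ be an eigenvector of $S$ whose eigenvalue $\lambda$ has real part $\alpha$. Observability gives $Rv\ne0$, and we scale $v$ so that $\operatorname{Re}(Rv)\ne0$.

Let all leaders follow $x^\circ(t)=\operatorname{Re}(\mathrm e^{\lambda t}v)$. For any $\epsilon>0$, initialize
$$
\hat S_i(0)=S,\qquad\zeta_i(0)=x^\circ(0),\qquad\hat R_i(0)=(1+\epsilon)R.
$$
For every $\mu_2$ and $G$, the solution of (3) is $\hat S_i=S$, $\zeta_i=x^\circ$ and $\hat R_i=(1+\epsilon z_i)R$. The follower given by Lemma 2 thus has
$$
\varepsilon_i(t)\ge\epsilon c\,\mathrm e^{-rt}\|Rx^\circ(t)\|.
$$
The function $\mathrm e^{-\alpha t}Rx^\circ(t)$ is periodic or constant and is not identically zero. Hence $\varepsilon_i$ is unbounded.

3) If $\kappa<1$, then $\gamma(\mu)\to\infty$ by (8). If $\kappa\ge1$, then $0<\Gamma\le c_2/T_0$ by (7), (8) and (12). The claims follow from parts 1 and 2. ∎

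Theorem 3 solves Problem GCLA. If $\kappa<1$, it suffices to take $G=I$ and $\mu_1,\mu_2>\alpha/(c_1(1-\kappa))$. If $\kappa>1$ and $\alpha>0$, resilience forces an *upper* bound on the gain:
$$
\mu_1\le\frac1{\underline a\tau}\ln\Big(1+\frac\nu{\alpha T_0}\Big).
$$

**Remark 3.** Failure also occurs with a full-dimensional hull. In part 2, take $S=\operatorname{diag}(\alpha,0)$ and $R=G=I$, and place the leaders anywhere with first coordinate at least one. Start with $\hat S_i=S$, with $\zeta_i$ in the hull, and with an error $\epsilon$ in entry $(2,1)$ of every $\hat R_i$. Then $\zeta_i$ remains in the hull. The second output of some twin grows at least like $\mathrm e^{(\alpha-r)t}$, while those of the leaders stay constant.

**Remark 4.** The limitation concerns protocol (3) on the given graph. A designer who knows the graph can keep only the edges that increase the distance from the leaders. All components are then single nodes, and $\kappa\le\bar p<1$. Protocols that exchange freshness information, as in [9], also fall outside the theorem.

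### E. Links That Share a Channel

Let $\mathcal B$ be a finite family of channels, each a set of edges. Channel $b$ has its own attack signal, subject to (4) with $p_b\in(0,1)$. An edge is jammed whenever a channel containing it is jammed.

A set $U\subseteq\mathcal B$ *blocks* $C$ if its channels cover $\delta(X)$ for some nonempty $X\subseteq C$. By Assumption 1, the empty set does not block. Define
$$
\kappa_C=\max\Big\{\sum_{U\text{ blocks }C}\lambda_U:\ \lambda_U\ge0,\ \sum_{U\ni b}\lambda_U\le p_b\text{ for all }b\Big\} \tag{14}
$$
and $\kappa=\max_C\kappa_C$. By Lemma 1, this agrees with (1) when every edge is its own channel.

**Theorem 4.** For shared channels, there are constants $c_3,c_4>0$, depending only on the weighted graph and $\mathcal B$, such that for all $\mu>0$,
$$
\gamma(\mu)\ge c_3(1-\kappa)^N\mu\quad\text{if }\kappa<1,\qquad\gamma(\mu)\le c_4/T_0\quad\text{if }\kappa\ge1.
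$$
Resilient gains exist for every leader model satisfying Assumption 2 if and only if $\kappa<1$.

**Proof.** Lemmas 2 and 3 and parts 1 and 2 of Theorem 3 hold with the same proofs, so it suffices to establish the two bounds. For $\kappa\ge1$, use Step 3 of Theorem 1 with the blocking sets of an optimal solution of (14) in place of the sets $\delta(X_k)$.

Suppose $\kappa<1$, and fix a component $C$ with $n$ nodes. Linear programming duality gives numbers $\xi_b\ge0$ with $\sum_bp_b\xi_b=\kappa_C$ and $\sum_{b\in U}\xi_b\ge1$ for every blocking set $U$. Hence, within an interval of length $\ell$, the component is blocked for time at most
$$
\sum_b\xi_b\int\theta_b\le\kappa\ell+T_0\sum_b\xi_b. \tag{15}
$$

Whenever $C$ is not blocked, each of its nodes is reachable from outside $C$ along unjammed edges. Otherwise the unreachable nodes would form a set $X$ with $\delta(X)$ jammed. At such times, one of the $Q$ arborescences of $C$ is entirely unjammed.

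Consider a window of length $1/(\mu D)$ in which $C$ is unblocked for a fraction $f$ of the time. Some fixed arborescence is unjammed for a fraction at least $f/Q$. Divide the window into $n$ intervals that share this unjammed time equally. Lemma 3 bounds the norm of $\Phi_C$ over the window by
$$
1-\eta'f^n,\qquad\eta'=\mathrm e^{-1}\Big(\frac{\underline a}{nQD}\Big)^n.
$$
Over $k$ consecutive windows, (15) gives $\sum f\ge k(1-\kappa)-O(1)$, uniformly in $k$, the starting time and the attack. The tangent to $f^n$ at $1-\kappa$ then gives $\sum f^n\ge k(1-\kappa)^n-O(1)$. Thus $\gamma_C\ge\eta'D(1-\kappa)^n\mu$, and Lemma 2 completes the proof. ∎

**Remark 5.** One channel containing all edges gives $\kappa=p$, which is the setting of [1].

For bidirectional jamming, suppose that follower edges come in opposite pairs. Let each pair and each leader edge be a channel with duty cycle $p$. In a component with $n$ nodes, assign weight $p/2$ to each cut $\delta(\{i\})$ and to $\delta(C)$. Each channel is used at most twice, so $\kappa_C\ge(n+1)p/2$.

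Equality holds if $n\ge2$ and $C$ has a Hamiltonian path whose two ends both hear a leader. Indeed, every cut meets at least two of these $n+1$ channels, so giving each of them $\xi_b=1/2$ is dual feasible. The threshold for such a component is exactly $2/(n+1)$. The exponential collapse of Theorem 2 is not claimed for shared channels.

## V. Examples

### A. Example 1

Take the leader model and the DoS signal from Example 1 of [1]. The leader has $\alpha=0.5$, and the signal jams for $1.03$ s in every $2$ s. Consider followers $1,2$ and one leader $3$, with unit-weight edges $(3,1)$, $(2,1)$, $(3,2)$ and $(1,2)$.

If all four edges are jammed together, (5) converges at rate $0.485\mu$. For separate links, however, $\kappa=2\times0.515>1$.

Keep the same signal on every edge, but start it at times $1.97$, $0$, $0.97$ and $1$ modulo $2$, respectively. On $[0,1)$, follower 1 is isolated. Follower 2 hears only the leader for $0.03$ s, both neighbors for $0.94$ s, and only follower 1 for $0.03$ s. The roles are exchanged on $[1,2)$. The error $u_k$ held by the isolated follower on $[k,k+1)$ therefore satisfies
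$$
u_{k+1}=Au_k+Bu_{k-1},\qquad A=1-\tfrac12\big(\mathrm e^{-0.03\mu}+\mathrm e^{-1.91\mu}\big),\qquad B=\mathrm e^{-1.94\mu}.
$$
Its decay rate is $-\ln\big((A+\sqrt{A^2+4B})/2\big)$.

| Gain $\mu$ | 1 | 3 | 10 | 50 | 100 | 200 |
|---|---|---|---|---|---|---|
| Rate, simultaneous jamming | 0.485 | 1.455 | 4.85 | 24.25 | 48.5 | 97 |
| Rate, shifted jamming | 0.417 | 0.604 | 0.463 | 0.118 | 0.025 | 0.0012 |

For all $\mu\ge10$, we have $A>0.629>\mathrm e^{-0.5}$. By the construction in Theorem 3, shifting the signals in time is enough to make the containment error unbounded for every $\mu_1\ge10$.

### B. Example 2

Consider 20 followers that all hear one another and a leader, with a common duty cycle. The threshold is $1$ for simultaneous jamming, $2/21$ for bidirectional jamming, and $1/20$ for jamming of individual directed links.

In the last case, a duty cycle of 6% defeats every sufficiently large $\mu_1$ for any given leader with $\alpha>0$. This happens although each follower hears the leader directly at least 94% of the time in the long run. Deleting all links between followers raises the threshold to $1$.

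## VI. Conclusions

This paper has determined when the coupling gain of a twin layer on a fixed leader-rooted digraph can offset duration-limited attacks on individual links. The guaranteed rate grows linearly, stays of constant order, or decays exponentially with the gain, according to whether $\kappa$ is below, equal to, or above one. Resilient gains exist for all observable linear leaders exactly in the first case, and a cut-packing program gives the corresponding condition for shared channels. The boundary case $\alpha=\Gamma$ and the effect of an additional prescribed limit on attack frequency are not settled here.
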